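# Local linear conditional survival function estimation on a curved boundary: exact rates and plug-in bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract** This article asks how well the double smoothed local linear survival function estimator can perform on the boundary of the covariate support when the shape of its bandwidth matrix is free. The $d\ge2$ covariates have a smooth positive density on a smooth, positively curved convex body, the survival function has four derivatives in the covariates, and censoring is independent of lifetime and covariates. The first result is that the boundary is then easier than the interior. Smoothing only along the normal gives a conditional MISE of order $n^{-8/(d+9)}$ instead of the usual $n^{-4/(d+4)}$, as if there were $(d+1)/2$ covariates. The second result concerns symmetric log-concave product kernels and models whose derivative curves are linearly independent. It shows that neither rate can be improved by any choice of axes and bandwidths whose window shrinks and carries kernel weight at least $(\log n)^2$. With diagonal matrices, each coordinate axis tangent to the boundary removes exactly half a dimension. Under the same conditions, a plug-in rule that does not know the support selects an asymptotically ideal bandwidth.

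**Keywords** Bandwidth matrix · Boundary curvature · Censoring · Local linear estimation

**MSC Classification** 62G05, 62G20, 62N02

## 1 Introduction.

The object of this study is the conditional survival function estimator of Bagkavos, Guillen and Nielsen (2024). It smooths censoring-weighted responses in time and then fits a hyperplane locally in $d$ covariates. Its error is measured at a fixed covariate value and integrated over time. Those authors observe that the local shape of the boundary matters when $d>1$, but they work on boxes and keep the condition number of the bandwidth matrix bounded. We ask what the best attainable error is when the boundary is curved and that bound is removed.

The established view is that local linear fitting makes the boundary as good as the interior, up to constants. Ruppert and Wand (1994) prove this for several covariates under a bounded condition number, and Cheng et al. (1997) establish boundary optimality for one covariate. General boundary shapes are treated by Müller and Stadtmüller (1999) through boundary kernels, and by Cheng and Wu (2013) on manifolds. Bertin et al. (2023) obtain geometry-dependent rates for density estimation in pinched domains, using a scalar bandwidth.

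Faster rates are known to arise in other ways. A bandwidth matrix can be tuned to an indefinite Hessian (Terrell and Scott 1992), and a fit can be evaluated off centre (Choi and Hall 1998). Large bandwidths remove directions on which the target does not depend (Hall et al. 2004; Moriyama 2026). The closest mechanism to ours appears in Wu and Wu (2018). For data lying *on* a curved submanifold, they show that the affine fits of locally linear embedding can produce a fourth order operator. Here the design is full dimensional, every covariate is relevant, and the shape of the window does not depend on the target. We know of no earlier result in which boundary curvature improves the local linear rate, and of no boundary lower bound that allows arbitrary eccentricity.

Three results are established, all for a positively curved convex support and four covariate derivatives. Theorem 1 gives the asymptotic MISE of the estimator that smooths only along the normal. It also shows that the gain extends to all points of the support on or outside the convex hull of the sample. Theorem 2 gives the exact order of the ideal MISE over shrinking windows, under a linear independence condition on the derivatives of the survival curve. This condition has no counterpart for a scalar target: it is the integration over time that makes the ideal rate a property of the support alone. Under the same condition, Theorem 3 shows that a plug-in rule is asymptotically ideal.

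Section 2 introduces the estimator and its boundary behaviour, and Section 3 treats bandwidth selection. Section 4 contains explicit examples and Section 5 concludes. Assumptions, lemmas and proofs are collected in Section 6.

## 2 Local linear conditional c.d.f. estimation on a curved boundary.

### 2.1 Notation and motivation.

Let $T>0$ be a lifetime and $U>0$ a censoring time with c.d.f. $G$. Let $X$ be a covariate vector with density $f$ and support $S\subset\mathbb R^d$. We observe $n$ independent copies $(X_i,Y_i,\delta_i)$ of $(X,\min(T,U),1_{\{T\le U\}})$. The target is $F(y|x)=P(T\le y\mid X=x)$, or equivalently $1-F(y|x)$, for $y$ in a compact interval $I\subset(0,\tau)$. The norm of $L^2(I)$ is $\|\cdot\|$.

With $\mathcal R(y)=\#\{i:Y_i\ge y\}$, the modified Kaplan–Meier estimator and the responses are
$$
1-\hat G(y)=\prod_{Y_j<y,\ \delta_j=0}\frac{\mathcal R(Y_j)}{\mathcal R(Y_j)+1},\qquad
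Z_i(y)=\frac{\delta_i\,W\{(y-Y_i)/b\}}{1-\hat G(Y_i)} .
$$
Here $W$ is the c.d.f. of a kernel $w$ with second moment $\mu_2(w)$. For $b=0$ the factor $W$ is read as $1_{\{Y_i\le y\}}$.

A *bandwidth matrix* $H$ consists of orthonormal axes $e_1,\dots,e_d$ and bandwidths $h_1,\dots,h_d\in(0,\infty]$. For a univariate kernel scaled so that $k(0)=1$, put
$$
K_H(u)=\prod_{j=1}^d k(e_j^\top u/h_j).
$$
The matrix is *diagonal* if its axes are the coordinate axes. For the Gaussian kernel, general axes give all positive definite bandwidth matrices.

Write $u_i=X_i-x$. The estimator is the intercept of the least squares regression of $Z_i(y)$ on $u_i$ with weights $K_H(u_i)$. Thus
$$
\hat F_L(y|x)=\sum_i\ell_iZ_i(y),\qquad \sum_i\ell_i=1,\qquad \sum_i\ell_iu_i=0 .
$$
As usual for local polynomials, the risk is conditional on the design:
$$
\mathrm{MISE}_x(H,b)=E\big[\|\hat F_L(\cdot|x)-F(\cdot|x)\|^2\,\big|\,X_1,\dots,X_n\big].
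$$

To see why curvature helps, let $X$ be uniform on a unit ball and let $x$ lie on its surface. Write $X-x=(t,v)$, with $t$ along the inner normal. The cap $\{t\le h\}$ has tangential width of order $h^{1/2}$, so the quadratic terms in $v$ appear to cause a bias of order $h$. However,
$$
E(v_j^2\mid t)=\frac{2t-t^2}{d+1},
$$
and a linear fit removes the term $2t$. The remaining bias is of order $h^2$, while the cap has volume of order $h^{(d+1)/2}$ rather than $h^d$.

### 2.2 Asymptotic properties of the estimator.

For $z\in\partial S$ let $\nu(z)$ be the inner unit normal and $\mathcal K(z)$ the Gauss curvature. Let $H_h(z)$ have $e_1=\nu(z)$, $h_1=h$ and $h_2=\dots=h_d=\infty$. Let $D(x)$ be the distance from $x$ to $\partial S$. Set
$$
F_\alpha(y)=\frac{\partial_x^\alpha F(y|x)}{\alpha!},\qquad
F_*(y)=\frac{\mu_2(w)}2\,\partial_y^2F(y|x),\qquad
V=\int_I\Big\{\int_0^y\frac{F(ds|x)}{1-G(s)}-F(y|x)^2\Big\}dy .
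$$
Throughout, $\sum_\alpha$ runs over the multi-indices with $2\le|\alpha|\le4$.

For $x\in\partial S$, let $B(y)$ be the coefficient of $t^2$ in the expansion at $t=0$ of
$$
E\Big[\sum_\alpha F_\alpha(y)(X-x)^\alpha\ \Big|\ \nu(x)^\top(X-x)=t\Big].
$$
This expansion exists by Lemma 4. Finally, with $\kappa_j=\int_0^\infty a^{j+(d-1)/2}k(a)\,da$, put
$$
\mu^*=\frac{\kappa_2^2-\kappa_1\kappa_3}{\kappa_0\kappa_2-\kappa_1^2},\qquad
R^*=\int_0^\infty\Big\{\frac{(\kappa_2-\kappa_1a)k(a)}{\kappa_0\kappa_2-\kappa_1^2}\Big\}^2a^{\frac{d-1}2}da,\qquad
c_x=\frac{(2\pi)^{(d-1)/2}f(x)}{\Gamma(\frac{d+1}2)\,\mathcal K(x)^{1/2}} .
$$

**Theorem 1** *Suppose that assumptions A1–A4 of Section 6.1 hold.*

*(a) Let $x\in\partial S$. If $b\to0$, $h^2\log n\to0$ and $nh^{(d+1)/2}/(\log n)^2\to\infty$, then*
$$
\mathrm{MISE}_x\{H_h(x),b\}=\|h^2\mu^*B+b^2F_*\|^2+\frac{R^*V}{c_x\,nh^{(d+1)/2}}
+o_p\Big(h^4+b^4+\frac1{nh^{(d+1)/2}}\Big).\tag{1}
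$$

*(b) For $x\in S$ let $z$ be a nearest boundary point and $h=\max\{n^{-2/(d+9)},D(x)^{1/2}\}$. Let $\varepsilon_n\to0$. There is a constant $C$ such that, with probability tending to one,*
$$
\mathrm{MISE}_x\{H_h(z),b\}\le C\{n^{-8/(d+9)}+D(x)^2\}
$$
*simultaneously for all $x$ with $D(x)\le\varepsilon_n$ and all $b\le h$.*

*(c) With the bandwidths in (b), the MISE is $o_p(n^{-4/(d+4)})$ uniformly over all $x\in S$ that are not interior to the convex hull of $X_1,\dots,X_n$.*

If $B\neq0$ and $b=o(h)$, the leading part of (1) is minimized by
$$
h_{\rm opt}=\Big\{\frac{(d+1)R^*V}{8c_x\mu^{*2}\|B\|^2\,n}\Big\}^{2/(d+9)} .
$$

**Remark 1** There is no conflict with minimax theory. The optimality of local linear fitting refers to two derivatives. With four derivatives the optimal regression rate is $n^{-8/(d+8)}$ (Stone 1980). On a curved boundary, a linear fit with a nonnegative kernel comes within one dimension of that rate.

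**Remark 2** Some gain survives with less smoothness. Suppose $F$ is Hölder of order $s\in(2,4]$ in $x$, uniformly in $y$, and take $b=0$. By (5) and Lemma 5, the Taylor remainder is $O_p(h^{s/2})$, and the other terms are bounded as before. The resulting boundary rate $n^{-2s/(2s+d+1)}$ beats $n^{-4/(d+4)}$ as soon as $s>2+2/d$.

## 3 Plug in bandwidth selection.

We first determine what an ideal bandwidth can achieve. Fix $a_n\to0$ with $a_n\ge1/\log n$. Call $(H,b)$ *admissible* at $x$ if
$$
\min_jh_j\ge\frac1n,\qquad b\le a_n,\qquad \sum_iK_H(u_i)\ge(\log n)^2,\qquad
\frac{\sum_iK_H(u_i)|u_i|^2}{\sum_iK_H(u_i)}\le a_n^2 .
$$
These conditions can be checked from the data. They require the window to shrink and to contain enough observations. They impose no fixed bound on eccentricity and allow infinite bandwidths.

Let $\mathcal B_n$ be the set of admissible pairs with $H$ in one of the three classes below, and define the *effective dimension* $d^*$ by the table. For $x\in\partial S$, $r$ is the number of coordinate axes tangent to $\partial S$ at $x$, that is, the number of zero coordinates of $\nu(x)$.

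| Class of matrices | $x$ interior | $x\in\partial S$ |
|---|---|---|
| $\max h_j\le C_0\min h_j$, with $C_0\ge1$ fixed | $d$ | $d$ |
| diagonal | $d$ | $d-r/2$ |
| all axes and bandwidths | $d$ | $(d+1)/2$ |

**Theorem 2** *Fix $x\in S$ and one of the three classes. Under A1–A5 there are constants $0<c<C$ such that, with probability tending to one,*
$$
c\,n^{-4/(4+d^*)}\le\inf_{(H,b)\in\mathcal B_n}\mathrm{MISE}_x(H,b)\le C\,n^{-4/(4+d^*)} .
$$
*The upper bound needs only A1–A4.*

Under A1–A5, the customary bound on the condition number therefore costs a power of $n$ at every boundary point. The lower bound also shows that tilting the cap, thinning it, or smoothing in time cannot improve the rate further.

The rate and the shape of the ideal window both depend on the support, so a selector should not rely on one asymptotic formula. We use the pre-asymptotic substitution idea of Fan and Gijbels (1995). With the exact design moments $M_\alpha=\sum_i\ell_iu_i^\alpha$, define
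$$
\mathcal A(H,b)=\Big\|\sum_\alpha M_\alpha F_\alpha+b^2F_*\Big\|^2+V\sum_i\ell_i^2 .\tag{2}
$$
Moments up to order four are kept because, on a cap, they all contribute to the leading bias.

A single pilot fit estimates the unknowns in (2). Take $g\to0$ with $ng^{d+8}\to\infty$. Let $K_g$ be the diagonal kernel with all bandwidths equal to $g$, and let $Z_i^0$ be the response with $b=0$. Regress $Z_i^0(y)$ on a polynomial of degree four in $u_i$, with weights $K_g(u_i)$. Call the intercept $\tilde F(y)$ and the coefficients $\hat F_\alpha(y)$, and put
$$
\hat F_*(y)=\mu_2(w)\frac{\tilde F(y+g)-2\tilde F(y)+\tilde F(y-g)}{2g^2},\qquad
\hat V=\frac{\sum_iK_g(u_i)\|Z^0_i-\tilde F\|^2}{\sum_iK_g(u_i)} .
$$
Let $\hat{\mathcal A}$ be (2) with these estimates inserted. Let $(\hat H,\hat b)$ minimize $\hat{\mathcal A}$ over $\mathcal B_n$ up to a factor $1+1/n$.

**Theorem 3** *Fix $x\in S$ and one of the three classes. Under A1–A5,*
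$$
\frac{\mathrm{MISE}_x(\hat H,\hat b)}{\inf_{\mathcal B_n}\mathrm{MISE}_x(H,b)}\longrightarrow1\quad\text{in probability.}
$$

**Remark 3** The rule uses neither $S$ nor its normal or curvature, and it need not be told whether $x$ is a boundary point. The numerator is the MISE function evaluated at the selected pair. If the pilot is computed from an independent sample, it is also the actual conditional risk of the resulting estimator.

## 4 Analytic examples.

Let $X$ be uniform on the unit ball centred at $(1,\dots,1)$, and use the coordinates $(t,v)$ of Section 2.1. Averaging the Taylor polynomial over the sections $|v|^2\le2t-t^2$ gives
$$
2B=\partial_t^2F+\frac{2\,\partial_t\nabla_v^2F-\nabla_v^2F}{d+1}+\frac{(\nabla_v^2)^2F}{(d+1)(d+3)},
$$
where $\nabla_v^2$ is the Laplacian in $v$. For $d=3$ and the Gaussian kernel, $c_x=3/2$, $\mu^*=(8-3\pi)/(4-\pi)\approx-1.66$ and $R^*\approx3.06$. Where one covariate takes its smallest or largest value, $r=d-1$, so a diagonal matrix already gives the full gain.

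The exponents of $1/n$ in the MISE compare as follows.

| $d$ | interior, $4/(d+4)$ | curved boundary, $8/(d+9)$ | Stone's rate, $8/(d+8)$ |
|---|---|---|---|
| 2 | 0.667 | 0.727 | 0.800 |
| 3 | 0.571 | 0.667 | 0.727 |
| 5 | 0.444 | 0.571 | 0.615 |
| 9 | 0.308 | 0.444 | 0.471 |

For an instance of A5, take the additive hazards model
$$
1-F(y|x)=\exp\Big(-y^2-\sum_{j=1}^dx_j\,y^{5^j}\Big).
$$
After division by $1-F$, the curve $F_\alpha$ is a nonzero multiple of $y^{\sum_j\alpha_j5^j}$. These exponents are positive, and they are distinct because $\alpha_j\le4$. The curve $F_*$ becomes a polynomial with nonzero constant term. Hence A5 holds at every $x\in S$.

## 5 Conclusions and future work.

For a smooth model on a positively curved support, the automatic boundary adjustment of local linear fitting also removes the leading tangential bias. Under A5 this lowers the effective dimension from $d$ to exactly $(d+1)/2$, and a plug-in rule finds a suitable window without knowing the support.

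The gain is local to the boundary and a thin layer next to it. Inside that layer only an upper bound has been proved, and the exact dependence of the ideal MISE on $D(x)$ remains open. Other open cases are nonconvex supports and design densities that vanish on the boundary. Assumption A5 fails in single-index models such as Cox's, for which only Theorem 1 and the upper bounds of Theorem 2 are asserted.

## 6 Technical details.

### 6.1 Assumptions.

**A1.** The kernel $k\ge0$ is even, Lipschitz, integrable and log-concave, with $k(0)=1$. The kernel $w$ is a symmetric probability density on $[-1,1]$.

**A2.** $d\ge2$, and $S$ is a convex body with $C^\infty$ boundary and everywhere positive Gauss curvature. The density $f$ is positive and $C^\infty$ on $S$, up to the boundary.

**A3.** $U$ is independent of $(T,X)$, $G$ is continuous, and $G(\tau)<1$.

**A4.** $F$, its $x$-derivatives up to order four, and its first two $y$-derivatives are continuous on $[0,\tau]\times S$. Also $0<F<1$ on $(0,\tau]\times S$.

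**A5.** At the point $x$, the functions $F_*$ and $F_\alpha$, $2\le|\alpha|\le4$, are linearly independent in $L^2(I)$.

A1 allows $k$ to be the Gaussian, Epanechnikov, biweight or triangular kernel. A3 ensures that marginal Kaplan–Meier weights are valid.

By A2 and Blaschke's rolling theorem (Schneider 2014, Section 3.2), there are $0<R_1\le R_2$ such that, at each boundary point, $S$ contains the tangent ball of radius $R_1$ and lies in the tangent ball of radius $R_2$. For $z\in\partial S$ and $t=\nu(z)^\top u$, this gives
$$
\begin{aligned}
z+u\in S\ &\Longrightarrow\ |u|^2\le2R_2t,\\
|u|^2\le2R_1t\ &\Longrightarrow\ z+u\in S\ \text{ and }\ D(z+u)\ge t-|u|^2/(2R_1).
\end{aligned}\tag{3}
$$

Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, never depend on $n$, $H$ or $b$. In Lemmas 1–6 they do not depend on $x$ either. All polynomials have degree at most ten.

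For given $x$ and $H$, define
$$
Q=\{u\in S-x:K_H(u)\ge\tfrac12\},\qquad \rho=\max_Q|u|,\qquad |p|_Q=\max_Q|p|,
$$
$$
m=E\,K_H(X-x),\qquad N=nm,\qquad \eta=(\log n/N)^{1/2}.
$$
The window $Q$ is a convex body containing $0$. Let $E_H$ denote expectation when $u$ has density $K_H(u)f(x+u)/m$.

Let $\gamma$ minimize $E_H(1-\gamma^\top u)^2$, and let $c_0\in(0,1]$ be the minimum. Put
$$
L(u)=(1-\gamma^\top u)/c_0,\qquad \lambda(\varphi)=E_H(L\varphi).
$$
By the normal equations, $\lambda(p)=p(0)$ for every affine $p$. Thus $\lambda$ is the population version of the local linear fit.

### 6.2 Auxiliary lemmas.

**Lemma 1** *There are an invertible matrix $A$ and a unit ball $\mathcal U$ with $\mathcal U\subset A^{-1}Q\subset\{|\xi|\le2d\}$, such that $K_H(A\xi)\le2^{1-|\xi|/(3d)}$ whenever $A\xi\in S-x$. Moreover $m\asymp\operatorname{vol}Q\asymp|\det A|$, and for polynomials $p$,*
$$
\sup_{S-x}K_H|p|\lesssim|p|_Q\asymp E_H|p|\asymp(E_Hp^2)^{1/2}\asymp\{E_H(K_Hp^2)\}^{1/2}.
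$$

*Proof* By John's (1948) theorem, a convex body lies between an ellipsoid and its concentric $d$-fold dilate. Since $0\in Q$, this gives $A$ and $\mathcal U$.

Let $|\xi|\ge3d$ and $A\xi\in S-x$. The point $3dA\xi/|\xi|$ lies in $S-x$ but not in $Q$, so $K_H<1/2$ there. Log-concavity and $K_H(0)=1$ give $K_H(A\xi)\le2^{-|\xi|/(3d)}$. For $|\xi|<3d$, use $K_H\le1$.

In the coordinate $\xi$, the function $K_Hf$ is therefore at most $Ce^{-c|\xi|}$ everywhere and at least $c$ on $\mathcal U$. The remaining claims follow from the equivalence of norms on a finite dimensional space. ∎

**Lemma 2** *With probability tending to one, the following hold for all $x\in S$, all $H$ with $\min h_j\ge1/n$, and all polynomials $p$. First, for $j=1,2$,*
$$
\Big|\sum_iK_H(u_i)^jp(u_i)-N\,E_H(K_H^{j-1}p)\Big|\lesssim|p|_Q\{(N\log n)^{1/2}+\log n\}.\tag{4}
$$
*Second, if $N\ge(\log n)^2/3$, then the fit is well defined and*
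$$
\max_i|\ell_i|\lesssim N^{-1},\qquad \sum_i|\ell_i||u_i|^a\lesssim\rho^a\quad(0\le a\le6),\tag{5}
$$
$$
M_\alpha=\lambda(u^\alpha)+O(\eta\rho^2)\quad(2\le|\alpha|\le4),\qquad
N\sum_i\ell_i^2=E_H(K_HL^2)+O(\eta)\asymp1 .\tag{6}
$$

*Proof* Normalize $|p|_Q=1$. By Lemma 1, the summands in (4) are bounded by $C$ and have second moment at most $Cm$.

Since $h_j\ge1/n$, the window contains a ball of radius $c/n$, so the coefficients of $p$ are at most $n^C$. Regard the summand as a function on $S$, indexed by $x$, the axes, the $1/h_j$ and these coefficients. It is $n^C$-Lipschitz in its index for the supremum norm. The index set has fixed dimension and diameter at most $n^C$. The class therefore has a $1/n$-net of polynomial size. Bernstein's inequality and a union bound give (4).

Now let $N\ge(\log n)^2/3$, so that $\eta\to0$ uniformly. In an $E_H$-orthonormal basis of the affine functions, (4) shows that the inner product $N^{-1}\sum_iK_H(u_i)p(u_i)q(u_i)$ has Gram matrix equal to the identity plus $O(\eta)$. We have $\ell_i=K_H(u_i)\hat L(u_i)/N$, where $\hat L$ represents $p\mapsto p(0)$ in this inner product. The function $L$ represents the same functional under $E_H$.

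Since $0\in Q$, Lemma 1 shows that this functional has norm between $1$ and $C$. Hence $|L|_Q\asymp1$ and $|\hat L-L|_Q\lesssim\eta$. Lemma 1 and (4) now give (6) and the first part of (5). For the second part, apply (4) to the right side of
$$
|\hat L||u|^a\le\rho^a(1+\hat L^2)(1+|u|^6/\rho^6).\qquad∎
$$

**Lemma 3** *Let $\Omega=\sum_\alpha|M_\alpha|+b^2+N^{-1/2}$, and let $\varepsilon_n\to0$. Uniformly over all $x,H,b$ with $\min h_j\ge1/n$, $N\ge(\log n)^2/3$ and $\rho+b\le\varepsilon_n$,*
$$
\big|\mathrm{MISE}_x(H,b)^{1/2}-\mathcal A(H,b)^{1/2}\big|\le o_p(1)\,(\Omega+\rho^4).
$$

*Proof* We first remove $\hat G$ by the standard martingale argument (Gill 1980). Let $\Lambda=-\log(1-G)$, and let $J$ be the right-continuous version of $1/(1-\hat G)$. The process counting the censorings has compensator $\int\mathcal R\,d\Lambda$. Therefore
$$
\tilde J(y)=J(y)\exp\Big(-\int_0^y1_{\{\mathcal R>0\}}d\Lambda\Big)
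$$
is a bounded martingale on $[0,\tau]$. It starts at $1$ and has predictable variation $\int\tilde J(s-)^2\mathcal R(s)^{-1}1_{\{\mathcal R(s)>0\}}d\Lambda(s)$.

Telescoping gives $J(s-)\le(n+1)/\{\mathcal R(s)+1\}$. The variable $\mathcal R(\tau)$ is binomial with positive success probability. So the expected variation at $\tau$ is at most
$$
2(n+1)^2\Lambda(\tau)\,E\{\mathcal R(\tau)+1\}^{-3}=O(1/n).
$$
Outside an event of exponentially small probability, $\tilde J=(1-G)J$ on $[0,\tau]$, and always $J\le n+1$. Doob's inequality yields
$$
E\sup_{y\le\tau}\Big|\frac1{1-\hat G(y)}-\frac1{1-G(y)}\Big|^2=O(1/n).\tag{7}
$$
For small $b$, only observations with $Y_i\le\tau$ have nonzero responses on $I$. By (5), (7) and Markov's inequality, replacing $\hat G$ by $G$ changes $\mathrm{MISE}^{1/2}$ by $O_p(n^{-1/2})$, uniformly. This is $o_p(N^{-1/2})$, because $m\lesssim\rho^d\to0$.

With $G$ in place, the responses are conditionally independent with means $F^b(y|X_i)=\int w(s)F(y-bs|X_i)\,ds$. Denote their integrated variances by $V_b(X_i)$. The risk equals
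$$
\Big\|\sum_i\ell_iF^b(\cdot|X_i)-F(\cdot|x)\Big\|^2+\sum_i\ell_i^2V_b(X_i).
$$

The function $s\mapsto W^2\{(y-s)/b\}/\{1-G(s)\}$ has uniformly bounded variation on $[0,\tau]$. Integration by parts and A4 therefore give $V_b(X_i)=V+O(b+|u_i|)$. Also $V\ge\int_IF(1-F)\ge c$. By (5) and (6), the variance term is $\{1+o(1)\}V\sum_i\ell_i^2$.

For the bias, expand $F^b(y|\cdot)$ at $x$ to order four. The linear term vanishes because $\sum_i\ell_iu_i=0$. Uniformly,
$$
F^b(\cdot|x)-F(\cdot|x)=b^2F_*+o(b^2),\qquad \partial_x^\alpha F^b(\cdot|x)/\alpha!=F_\alpha+o(1).
$$
Splitting at $|u|=\rho^{1/2}$ bounds the Taylor remainder by $|u|^4\{o(1)+C|u|^2/\rho\}$. By (5) it contributes $o(\rho^4)$. The triangle inequality completes the proof. ∎

The next two lemmas give the upper bounds.

**Lemma 4** *Let $z\in\partial S$ and $0\le r\le d-1$. Write $X-z=(s,v)\in\mathbb R^{d-r}\times\mathbb R^r$ in orthonormal coordinates whose $v$-axes are tangent at $z$. For every polynomial $\varphi$,*
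$$
E\{\varphi(X-z)\mid s\}=\varphi(0)+\varphi_1(s)+\varphi_2(s)+O(|s|^3),
$$
*where $\varphi_j$ is a homogeneous polynomial of degree $j$. The coefficients and the remainder constant are bounded uniformly over $z$, the axes, and $\varphi$ with bounded coefficients. If $r=d-1$, the normal coordinate $t$ has density $c_zt^{(d-1)/2}\{1+O(t)\}$.*

*Proof* The case $r=0$ is trivial. Since everything is bounded, it suffices to treat small $s$. Write $s=(t,\zeta)$, with $t$ the normal coordinate. By (3), the section of $S$ over $s$ lies near $z$. There $S=\{t\ge\phi(\zeta,v)\}$, where $\phi$ is smooth and strongly convex, and $\phi$ and its gradient vanish at $0$.

Let $v_0(\zeta)$ minimize $\phi(\zeta,\cdot)$, with minimum $\phi_0(\zeta)$. Both are smooth, $v_0(0)=0$, and $\phi_0=O(|\zeta|^2)$. For unit vectors $\omega\in\mathbb R^r$,
$$
\phi(\zeta,v_0+a\omega)-\phi_0(\zeta)=a^2q(a,\omega,\zeta),
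$$
where $q$ is smooth, positive and invariant under $(a,\omega)\mapsto(-a,-\omega)$. Hence $a\mapsto aq^{1/2}$ has a local inverse $\epsilon\mapsto\epsilon\beta(\epsilon,\omega,\zeta)$. Here $\beta$ is smooth, positive and invariant under $(\epsilon,\omega)\mapsto(-\epsilon,-\omega)$.

Put $\epsilon=\{t-\phi_0(\zeta)\}^{1/2}$. In polar coordinates about $v_0$, the integral of a smooth function $\psi$ over the section is
$$
\epsilon^r\int_{|\omega|=1}\int_0^1\psi(\phi_0+\epsilon^2,\ \zeta,\ v_0+\theta\epsilon\beta\omega)\,\beta^r\theta^{r-1}\,d\theta\,d\omega .\tag{8}
$$
The double integral is smooth in $(\epsilon,\zeta)$ near $0$. The substitution $\omega\mapsto-\omega$ shows that it is *even* in $\epsilon$.

The conditional expectation is the ratio of (8) for $\psi=\varphi f$ and for $\psi=f$. It is therefore smooth, even in $\epsilon$, and equal to $\varphi(0)$ at the origin. By Taylor's theorem it is a quadratic polynomial in $(\epsilon^2,\zeta)$ plus $O(\epsilon^6+|\zeta|^3)$. Substituting $\epsilon^2=t-\phi_0(\zeta)$ gives the expansion. All derivative bounds are uniform because $\partial S$ is compact.

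If $r=d-1$, then $\epsilon^2=t$. For $\psi=f$, the double integral at $\epsilon=0$ equals $f(z)\operatorname{vol}\{v:v^\top\nabla^2\phi(0)v\le2\}=c_z$, where $\nabla^2\phi(0)$ is the Hessian. ∎

**Lemma 5** *Let $z\in\partial S$, $\nu=\nu(z)$ and $x=z+D\nu$ with $0\le D\le h^2$. Let $H$ have bandwidth $\infty$ on $r$ axes tangent at $z$, and bandwidth $h$ on the others. As $h\to0$,*
$$
\rho\lesssim h^{1/2},\qquad m\asymp h^{d-r/2},\qquad |\lambda(u^\alpha)|\lesssim h^2\quad(2\le|\alpha|\le4).
$$
*If $D=0$ and $r=d-1$, then also*
$$
\sum_\alpha\lambda(u^\alpha)F_\alpha=h^2\mu^*B+o(h^2),\qquad
\frac{E_H(K_HL^2)}m=\frac{R^*+o(1)}{c_xh^{(d+1)/2}} .
$$

*Proof* Write $u=(s,v)$, with $v$ along the unsmoothed axes. On $Q$ we have $|s|\lesssim h$, and hence $|v|\lesssim h^{1/2}$ by (3). For small constants $c$ and $c'$, (3) also gives
$$
Q\supset\{|s-ch\nu|\le ch/2,\ \ |v|\le c'h^{1/2}\}.\tag{9}
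$$
This proves the claims about $\rho$ and $m$.

Let $L_0$ be the affine function of $s$ alone that represents evaluation at $0$ among such functions. By Lemma 1, $|L_0|_Q\lesssim1$. Put $\lambda_0(\varphi)=E_H(L_0\varphi)$. Both $K_H$ and $L_0$ depend only on $s$, so $\lambda_0(\varphi)=\lambda_0\{E(\varphi\mid s)\}$.

Let $\varphi$ be a fixed polynomial in $u$ with $\varphi(0)=0$. Lemma 4, applied to $\varphi(\cdot-D\nu)$, shows that $E(\varphi\mid s)$ is a linear form in $s$ plus $O(D+|s|^2)$. Since $\lambda_0$ annihilates linear forms in $s$,
$$
\lambda_0(\varphi)=O(h^2),\qquad\text{and in particular}\qquad\lambda_0(v)=O(h^2).
$$

Next let $p$ be affine in $u$, with slope $\beta$ in $v$. By (9) and Lemma 1, $|\beta|\lesssim h^{-1/2}(E_Hp^2)^{1/2}$. Thus
$$
|E_H\{(L_0-L)p\}|=|\beta^\top\lambda_0(v)|\lesssim h^{3/2}(E_Hp^2)^{1/2}.
$$
Taking $p=L_0-L$ gives $E_H(L_0-L)^2\lesssim h^3$. Since $|u^\alpha|_Q\lesssim h$ for $|\alpha|\ge2$,
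$$
\lambda(u^\alpha)=\lambda_0(u^\alpha)+O(h^{5/2})=O(h^2).
$$

Finally let $D=0$ and $r=d-1$, so that $s=t$. The density in Lemma 4 gives $m\sim c_x\kappa_0h^{(d+1)/2}$ and $E_H(t/h)^j\to\kappa_j/\kappa_0$. Hence, coefficientwise,
$$
L_0(ha)\to\frac{\kappa_0(\kappa_2-\kappa_1a)}{\kappa_0\kappa_2-\kappa_1^2}.
$$
It follows that $\lambda_0(t^2)=h^2\{\mu^*+o(1)\}$, $E_H|L_0t^3|=O(h^3)$ and $E_H(K_HL_0^2)\to\kappa_0R^*$. Lemma 4 and the bound on $L_0-L$ finish the proof. ∎

The last two lemmas give the lower bounds. The difficulty is that a very thin, tilted window might have a very large slope $\gamma$. The symmetry of the kernel rules this out.

**Lemma 6** *Let $\Delta=\max_{u\in Q}D(x+u)$. Then $|\gamma^\top u|_Q\lesssim1$ and $|\gamma|\lesssim1/\Delta$.*

*Proof* The function $\gamma^\top u$ is an orthogonal projection of the constant $1$. So $E_H(\gamma^\top u)^2\le1$, and Lemma 1 gives the first claim.

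For the second, use coordinates $u^{(j)}=e_j^\top u$ and $\gamma_j=e_j^\top\gamma$, and fix $j$. Let $a_0=\max\{a:k(a)\ge1/2\}$ and $a=\min(a_0h_j,\Delta)$. Choose $p\in Q$ with $D(x+p)=\Delta$.

The point $(p+ae_j)/2$ is the midpoint of $p$ and $ae_j$, so $K_H\ge1/2$ there. It is also the midpoint of $0$ and $p+ae_j$, so it lies in $S-x$. Thus it belongs to $Q$, as does $p/2$. Comparing $\gamma^\top u$ at these two points gives $|\gamma_j|a\lesssim1$. If $a=\Delta$, this is the required bound.

Otherwise $a=a_0h_j$. Then $|\gamma_j|h_j\lesssim1$, and the same two points show that $|u^{(j)}|_Q\asymp h_j$. The function $\varphi=1-\gamma^\top u+\gamma_ju^{(j)}$ does not depend on $u^{(j)}$, and $|\varphi|_Q\lesssim1$. The $j$th normal equation reads
$$
\gamma_j\,E_H(u^{(j)})^2=\frac1m\int_{S-x}u^{(j)}\varphi(u)K_H(u)f(x+u)\,du .\tag{10}
$$

Split $S-x$ into $S_1$ and $S_2$, where $S_1$ consists of the points whose mirror image under $u^{(j)}\mapsto-u^{(j)}$ also lies in $S-x$. The set $S_1$ is symmetric, $u^{(j)}\varphi K_H$ is odd, and $f$ is Lipschitz. So the integral over $S_1$ is at most $C\int_{S_1}(u^{(j)})^2|\varphi|K_H\lesssim mh_j^2$ in absolute value.

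On $S_2$ we have $D(x+u)\le2|u^{(j)}|$. For an integer $l\ge1$, consider the shell $l-1\le|A^{-1}u|\le l$ in $S-x$. By Lemma 1, on this shell
$$
|u^{(j)}|\lesssim h_jl,\qquad|\varphi|\lesssim l,\qquad K_H\lesssim e^{-cl}.
$$
The shell lies in the convex set $\mathcal C_l=(S-x)\cap\{|A^{-1}u|\le l+2d\}$, which contains $p$ and has volume $O(l^dm)$.

The function $D$ is concave and nonnegative on $S$. For $0<\theta<1$, therefore, $D(x+\cdot)\ge\theta\Delta$ on the subset $(1-\theta)\mathcal C_l+\theta p$ of $\mathcal C_l$. It follows that
$$
\operatorname{vol}\{u\in\mathcal C_l:D(x+u)<\theta\Delta\}\le d\,\theta\operatorname{vol}\mathcal C_l ,
$$
and this also holds trivially for $\theta\ge1$. Taking $\theta=Ch_jl/\Delta$ bounds the integral over $S_2$ by
$$
C\sum_{l\ge1}l^{d+3}e^{-cl}\,\frac{mh_j^2}\Delta\lesssim\frac{mh_j^2}\Delta .
$$
Since $E_H(u^{(j)})^2\asymp h_j^2$, equation (10) gives $|\gamma_j|\lesssim1+1/\Delta\lesssim1/\Delta$. ∎

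**Lemma 7** *Fix $x\in S$ and one of the three classes. Put $\sigma=\max_Q\nu(x)^\top u$ if $x\in\partial S$, and $\sigma=\rho$ otherwise. For all $H$ in the class with $\rho$ sufficiently small,*
$$
\rho^2\lesssim\sigma,\qquad\max_{|\alpha|=2}|\lambda(u^\alpha)|\gtrsim\sigma^2,\qquad m\lesssim\sigma^{d^*}.
$$

*Proof* If $x$ is interior, then $\Delta\ge D(x)>0$, so $|\gamma|\lesssim1$. By Lemma 1, $c_0\lambda(|u|^2)\ge c\rho^2-C\rho^3$. Also $m\lesssim\rho^d$. This proves the lemma in that case.

Let $x\in\partial S$, $\nu=\nu(x)$ and $t=\nu^\top u$. By (3), $\rho^2\le2R_2\sigma$. Choose $p\in Q$ with $\nu^\top p=\sigma$. For a small constant $\theta>0$, (3) and Lemma 6 give
$$
D(x+\theta p)\ge\theta\sigma-\theta^2R_2\sigma/R_1\ge\theta\sigma/2,\qquad 1-\theta\gamma^\top p\ge1/2 .
$$
As $\theta p\in Q$, the first inequality and Lemma 6 yield $|\gamma|\lesssim1/\sigma$. The second shows that the polynomial $\psi=t(1-\gamma^\top u)^2$ has $|\psi|_Q\gtrsim\sigma$.

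By convexity, $\psi\ge0$ on $S-x$. Using $\lambda(t)=0$ and Lemma 1,
$$
-\lambda(t\,\gamma^\top u)=\lambda\{t(1-\gamma^\top u)\}=\frac{E_H\psi}{c_0}\gtrsim\sigma .
$$
The left side is at most $C|\gamma|\max_{|\alpha|=2}|\lambda(u^\alpha)|$. This proves the second claim.

It remains to bound the volume. For any $H$, the window lies in $\{0\le t\le\sigma,\ |u|^2\le2R_2\sigma\}$, so $m\lesssim\sigma^{(d+1)/2}$.

Now suppose that an axis satisfies $e_j^\top\nu\ge c_1>0$, after a change of sign if necessary. By (3), the point $\min(a_0h_j,R_1c_1)e_j$ lies in $Q$. Since $\sigma\le\rho$ is small, this forces $h_j\lesssim\sigma$.

For diagonal matrices this applies to $d-r$ axes. Along the other $r$ axes, $Q$ has width at most $2\rho\lesssim\sigma^{1/2}$. Hence $m\lesssim\sigma^{d-r/2}$.

Under a bounded condition number it applies to at least one axis, with $c_1=d^{-1/2}$. Then every $h_j\lesssim\sigma$, and $m\lesssim\sigma^d$. ∎

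### 6.3 Proof of Theorem 1.

We work on the event of Lemma 2.

(a) Lemma 5 gives $\rho^2\lesssim h$ and $N\asymp nh^{(d+1)/2}$. By (6) and $h^2\log n\to0$,
$$
M_\alpha=\lambda(u^\alpha)+O(h\eta)=\lambda(u^\alpha)+o(N^{-1/2}).
$$
By Lemma 5 and (6), $\mathcal A$ therefore equals the right side of (1). Also $\Omega+\rho^4\lesssim h^2+b^2+N^{-1/2}$, so Lemma 3 transfers the expansion to the MISE.

(b) Here $x=z+D(x)\nu(z)$ and $D(x)\le h^2$, so Lemma 5 applies uniformly. It gives $N\gtrsim n^{8/(d+9)}\ge h^{-4}$. Hence $\eta\lesssim h$, $|M_\alpha|\lesssim h^2$ and $\Omega+\rho^4\lesssim h^2$. Since $\mathcal A\lesssim\Omega^2$, Lemma 3 gives $\mathrm{MISE}\le Ch^4$ with probability tending to one.

(c) Suppose $x$ is not interior to the convex hull. Then some open half-space with $x$ on its boundary contains no $X_i$. It cuts from $S$ a cap of height at least $D(x)$. The inner tangent ball at the apex shows that this cap has probability at least $cD(x)^{(d+1)/2}$.

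By the $\varepsilon$-net theorem (Blumer et al. 1989), with probability tending to one every half-space of probability at least $C\log n/n$ contains a sample point. So $D(x)\lesssim(\log n/n)^{2/(d+1)}$ for all such $x$. Part (b) then bounds the MISE by
$$
C\{n^{-8/(d+9)}+(\log n/n)^{4/(d+1)}\},
$$
which is $o(n^{-4/(d+4)})$ for $d\ge2$. ∎

### 6.4 Proof of Theorem 2.

For the upper bound take $b=0$ and $h=n^{-1/(4+d^*)}$. If $d^*=d$, use the diagonal matrix with all bandwidths equal to $h$. Then $\rho\lesssim h$, $m\asymp h^d$, and $|M_\alpha|\lesssim h^2$ by (5).

Otherwise use the matrix of Lemma 5 with $D=0$. For the diagonal class leave the $r$ tangent coordinate axes unsmoothed, and for the unrestricted class use $H_h(x)$. Lemma 5 and (6) again give $|M_\alpha|\lesssim h^2$.

In every case $N\asymp nh^{d^*}=h^{-4}$ and $\rho\lesssim h^{1/2}$. The pair is admissible by (4), and Lemma 3 gives $\mathrm{MISE}\le Ch^4$.

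For the lower bound let $(H,b)\in\mathcal B_n$. Applying (4) with $p=1$ gives $N\ge(\log n)^2/3$ for large $n$. Applying it with $p=|u|^2$ then gives $\rho\lesssim a_n$. So Lemmas 2, 3 and 7 apply uniformly on $\mathcal B_n$. By Lemma 7 and (6),
$$
\sigma^2\lesssim\sum_\alpha|M_\alpha|+\eta\sigma,\qquad\text{and hence}\qquad\sigma^2\lesssim\sum_\alpha|M_\alpha|+\eta^2 .
$$
Since $\eta^2=\log n/N\lesssim N^{-1/2}$, we obtain $\rho^4\lesssim\sigma^2\lesssim\Omega$.

By A5 and (6), $\mathcal A\asymp\Omega^2$. Lemma 3 therefore gives
$$
\sup_{\mathcal B_n}\Big|\frac{\mathrm{MISE}_x(H,b)}{\mathcal A(H,b)}-1\Big|=o_p(1).\tag{11}
$$
Finally, by Lemma 7,
$$
\mathcal A\gtrsim\sigma^4+\frac1N\gtrsim\sigma^4+\frac1{n\sigma^{d^*}}\ge n^{-4/(4+d^*)} .\qquad∎
$$

### 6.5 Proof of Theorem 3.

The pilot window has radius $O(g)$ and contains a ball of radius $cg$. By Lemma 1 and (4), the weighted Gram matrix of the monomials $(u/g)^\alpha$, $|\alpha|\le4$, divided by $ng^d$, is bounded and has a bounded inverse.

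The fitted coefficient of $u^\alpha$ is therefore a linear combination of the $Z_i^0(y)$ that is exact for polynomials of degree four. Its weights are bounded in absolute value by
$$
Cg^{-|\alpha|}(ng^d)^{-1}K_g(u_i)(1+|u_i|^4/g^4).
$$
By Taylor's theorem, (4) and (7), its error has three parts, each bounded uniformly on $[0,\tau]$:

- a bias $o(g^{4-|\alpha|})$;
- a centred term with variance $O\{g^{-2|\alpha|}/(ng^d)\}$;
- a term $O_p(g^{-|\alpha|}n^{-1/2})$ due to $\hat G$.

Since $ng^{d+8}\to\infty$, the error in $L^2(0,\tau)$ is $o_p(g^{4-|\alpha|})$. Thus $\|\hat F_\alpha-F_\alpha\|=o_p(1)$. The intercept has error $o_p(g^4)$, so A4 gives $\|\hat F_*-F_*\|=o_p(1)$. Chebyshev's inequality, (7) and the consistency of $\tilde F$ give $\hat V\to V$ in probability.

It follows that $|\hat{\mathcal A}^{1/2}-\mathcal A^{1/2}|\le o_p(1)\,\Omega$ uniformly on $\mathcal B_n$. Since $\mathcal A\asymp\Omega^2$, (11) shows that $\hat{\mathcal A}/\mathrm{MISE}_x\to1$ in probability, uniformly on $\mathcal B_n$. A minimizer of $\hat{\mathcal A}$ up to a factor $1+1/n$ therefore minimizes $\mathrm{MISE}_x$ up to a factor $1+o_p(1)$. ∎

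## References

Bagkavos D, Guillen M, Nielsen JP (2024) Nonparametric conditional survival function estimation and plug-in bandwidth selection with multiple covariates. *TEST* 33:1225–1257.

Bertin K, Klutchnikoff N, Ouimet F (2023) A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *J ACM* 36:929–965.

Cheng M-Y, Fan J, Marron JS (1997) On automatic boundary corrections. *Ann Statist* 25:1691–1708.

Cheng M-Y, Wu H-T (2013) Local linear regression on manifolds and its geometric interpretation. *J Amer Statist Assoc* 108:1421–1434.

Choi E, Hall P (1998) On bias reduction in local linear smoothing. *Biometrika* 85:333–345.

Fan J, Gijbels I (1995) Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. *J R Statist Soc B* 57:371–394.

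Gill RD (1980) *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, Amsterdam.

Hall P, Racine J, Li Q (2004) Cross-validation and the estimation of conditional probability densities. *J Amer Statist Assoc* 99:1015–1026.

John F (1948) Extremum problems with inequalities as subsidiary conditions. In: *Studies and Essays Presented to R. Courant*, Interscience, New York, 187–204.

Moriyama T (2026) On large bandwidth matrix values kernel smoothed estimators for multi-index models. arXiv:2603.03763.

Müller H-G, Stadtmüller U (1999) Multivariate boundary kernels and a continuous least squares principle. *J R Statist Soc B* 61:439–458.

Ruppert D, Wand MP (1994) Multivariate locally weighted least squares regression. *Ann Statist* 22:1346–1370.

Schneider R (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn. Cambridge University Press.

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. *Ann Statist* 8:1348–1360.

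Terrell GR, Scott DW (1992) Variable kernel density estimation. *Ann Statist* 20:1236–1265.

Wu H-T, Wu N (2018) Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding. *Ann Statist* 46:3805–3837.
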